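# The Price of Least Squares in Semirandom Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares with a nuclear norm penalty is the standard convex method for noisy matrix completion. We determine its error in the semirandom model of Bhaskara, Ruwanpathirana and Wijewardena. Here a μ-incoherent $n\times n$ matrix of rank $r$ receives Gaussian noise of variance $\sigma^2$, each entry is revealed with probability $p$, and an adversary who sees the noise reveals more entries. We assume $np\gtrsim\mu^2r^2\log^3n$.

If $p$ is below a constant and the nonzero singular values are at least $\sigma n/\sqrt p$, the worst-case Frobenius error under the best fixed penalty is $\Theta(\sigma n/\sqrt p)$. At bounded rank, this is $\sqrt n$ times the optimal error for random observations. When also $p\lesssim\log^{-3}n$, one adversary defeats all penalties at once, at the cost of a factor $\log n$. At bounded rank and incoherence, replacing the square by a power $s>2$ changes the rate to $\Theta(\sigma np^{-1/s})$.

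In contrast, the entrywise constrained program of Bhaskara et al. has worst-case error $\Theta(\sigma n\sqrt{\log n})$, which removes every other factor from their bound. The separation between their program and least squares carries over to principal component regression.

## 1 Introduction

Matrix completion is a basic tool for working with missing data. There is an unknown $n\times n$ matrix $M^*$ of rank $r$, and we see the entries of $M=M^*+E$ in a set $\widetilde\Omega$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. The usual estimator solves

$$\min_Z\ \tfrac12\|\mathcal P_{\widetilde\Omega}(Z-M)\|_F^2+\lambda\|Z\|_*. \tag{1}$$

Suppose each entry is seen independently with probability $p$, and that the rank, the incoherence $\mu$ and the condition number $\kappa$ are bounded. Given enough samples and signal, (1) then attains the optimal error $O(\sigma\sqrt{n/p})$ (Chen et al., 2019).

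Uniform sampling is a strong assumption. Motivated by principal component regression (PCR), Bhaskara et al. (2021) allowed an adversary, who sees $M$ and $M^*$, to add entries to the random sample. They replaced (1) by

$$\mathrm{SDP}(\delta):\qquad \min\|Z\|_*\quad\text{subject to}\quad |Z_{ij}-M_{ij}|\le\delta\ \text{ for all }(i,j)\in\widetilde\Omega, \tag{2}$$

with $\delta=4\sigma\sqrt{\log n}$. They proved the error bound $O(\kappa^3r^3\mu^2\sigma n\sqrt{\log n}/p)$ and asked whether the $\sqrt n$ gap to the random model can be closed.

Their work suggests two routes to a better bound. One is a sharper analysis of (2). The other is a return to (1), which did better in their experiments on random observations. They noted that the known analysis of (1) does not seem to survive the adversary, but gave no instance on which the program fails. We therefore ask: *How much can be gained by either route?*

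### 1.1 Our results

All statements assume $np\ge C\mu^2r^2\log^3n$. This is the sampling condition of Bhaskara et al. without its factor $\kappa^4$.

**Result about least squares.** Our main result is a lower bound that holds for every sufficiently strong incoherent matrix.

**Theorem (informal).** Suppose $p$ is below a small constant and $\sigma_{\min}(M^*)\ge\sigma n/\sqrt p$. For every $\lambda$, there is an adversary under which, with high probability, all solutions of (1) satisfy

$$\|Z-M^*\|_F\ge c\,\sigma n/\sqrt p.$$

A suitable $\lambda$ attains this order against all adversaries. If $p\le c/\log^3n$, a single adversary forces error $c\sigma n/(\sqrt p\log n)$ for all $\lambda$ simultaneously.

The formal statements are Theorems 1 and 2. The signal condition follows from the assumptions of Bhaskara et al. The simultaneous bound covers every way of selecting $\lambda$, including cross validation and an oracle that knows $M^*$. It also covers the program of Candès and Plan (2010) with any radius. When $p=\mathrm{polylog}(n)/n$, the error is $\sigma n^{3/2}$ up to logarithmic factors.

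The proof applies to the loss $\sum|Z_{ij}-M_{ij}|^s$ for any fixed $s\ge2$. For bounded $\mu$ and $r$, the best fixed penalty then has worst-case error $\Theta(\sigma np^{-1/s})$. Thus every such loss pays a power of $1/p$.

**Result about the entrywise program.** Program (2), which corresponds to $s=\infty$, does not.

**Theorem (informal).** With high probability, for every adversary, all solutions of (2) have error at most $12\sigma n\sqrt{\log n}$. For a constant matrix with large enough entries, their error is at least $\sigma n\sqrt{\log n}$, even if nothing is added.

So the entire factor $\kappa^3r^3\mu^2/p$ can be removed from the earlier bound, and what remains is tight (Theorem 3). The earlier bound exceeds $\sigma n/\sqrt p$, so this improvement is needed to separate (2) from (1).

**Result about PCR.** For a sufficiently strong signal, covariate noise contributes $O(\|\beta^*\|^2\sigma^2n\log n)$ to the mean squared error of the PCR algorithm of Bhaskara et al., and this is tight. If (1) is used in place of (2), with any fixed $\lambda$ and small $p$, the contribution can be $\Omega(\|\beta^*\|^2\sigma^2n/p)$ (Theorem 4).

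**Techniques.** By revealing an entry only when its noise is close to a prescribed value, the adversary can display any bounded partial matrix on top of $M^*$. We construct a partial matrix with entries in $[-1,1]$ whose completions of nearly minimum nuclear norm all have average value $\Omega(K)$ on one quadrant. The random sample contradicts these large values, but ignoring it costs only about $pK^s$ per entry of the matrix. So $K$ can be of order $p^{-1/s}$.

Our lower bounds concern these programs and not arbitrary estimators. The adversaries depend on the noise, as the model permits.

### 1.2 Related work

The closest lower bound we know is due to Krahmer and Stöger (2019). For uniform sampling and adversarial noise, they find matrices far from $M^*$ that the Candès–Plan program prefers to $M^*$. These matrices need not be minimizers. Our noise is Gaussian, and our bounds hold for every minimizer. Salakhutdinov and Srebro (2010) showed that nonuniform sampling can raise the sample complexity of the nuclear norm. In our setting a sufficient uniform sample is always present. Zhang (2026) gives counterexamples for nuclear norm penalization with specially designed measurement operators.

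Cheng and Ge (2018) studied noiseless semirandom completion. Kelner et al. (2024) gave a nearly linear time algorithm, with an extension to noise, when entries are revealed independently with probabilities at least $p$. Both use reweighting in place of (1) or (2). Moitra et al. (2016) showed that seemingly helpful changes can make community detection harder. Our adversaries act on each entry as in the realisable contamination model of Ma et al. (2024).

Our upper bounds use optimistic rates for the max norm (Srebro et al., 2010; Foygel and Srebro, 2011). They also use a factor alignment argument (Ge et al., 2017) and a spectral sampling inequality (Bhojanapalli and Jain, 2014; Chen and Li, 2019).

## 2 Notation and preliminaries

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $|X|_s$ for the entrywise $\ell_s$ norm. The $i$th row of $X$ is $X_i$, the all-ones matrix is $J$, and $\circ$ is the entrywise product. The map $\mathcal P_S$ sets the entries outside $S$ to zero. The max norm is

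$$\|X\|_{\max}=\min_{X=PQ^\top}\ \max_{i,j}\|P_i\|\|Q_j\|.$$

The exponent $s\in[2,\infty)$ is fixed, and the positive constants $c,C$ depend only on $s$. By rescaling, **we take $\sigma=1$ from now on.**

**High probability.** This means probability $1-O(1/n)$ over the random sample and the noise.

### 2.1 Model for semirandom matrix completion

Let $M^*=U\Sigma V^\top$ have rank $r$ and smallest nonzero singular value $\sigma_{\min}$. All rows of $U$ and $V$ have norm at most $\sqrt{\mu r/n}$. The set $\Omega$ contains each index independently with probability $p$, independently of $E$. The adversary chooses $\widetilde\Omega\supseteq\Omega$. Throughout, $n\ge3$ and

$$np\ge C_0\mu^2r^2\log^3n \tag{3}$$

for a sufficiently large constant $C_0$. In particular, $n$ is large.

An *interval adversary* fixes an interval $I_{ij}$, possibly empty, for each entry in advance. It adds $(i,j)$ exactly when $E_{ij}\in I_{ij}$. It looks neither at $\Omega$ nor at the noise in other entries.

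We study the programs

$$\mathrm{Fit}_s(\lambda):\qquad\min_Z\ \|Z\|_*+\frac1{s\lambda}\,|\mathcal P_{\widetilde\Omega}(Z-M)|_s^s.$$

The case $s=2$ is (1). When $\lambda=0$, the second term is $0$ if the residual vanishes and $+\infty$ otherwise. By Lagrange duality, any minimizer of $\|Z\|_*$ under a bound on $|\mathcal P_{\widetilde\Omega}(Z-M)|_s$ solves $\mathrm{Fit}_s(\lambda)$ for some $\lambda\ge0$.

For an estimate $Z$, we always write $H=Z-M^*$ and $h=\|H\|_F$. Let $T=\{XV^\top+UY^\top\}$ be the tangent space. We have

$$\|Z\|_*\ge\|M^*\|_*+\langle UV^\top,H\rangle,\qquad \|Z\|_*\ge\|M^*\|_*+\|H\|_*-3\sqrt r\,h. \tag{4}$$

The first inequality is duality. The second follows from $\|M^*+\mathcal P_{T^\perp}H\|_*=\|M^*\|_*+\|\mathcal P_{T^\perp}H\|_*$ and $\|\mathcal P_TH\|_*\le\sqrt{2r}\,h$.

### 2.2 The PCR model

The responses are $y=M^*\beta^*+\eta$, where $\eta\sim\mathcal N(0,\gamma^2I)$ is independent of $(M,\widetilde\Omega)$. The algorithm of Bhaskara et al. computes a completion $Z$, takes a best rank-$r$ approximation $\widehat M$ of it, and regresses $y$ on $\widehat M$. We use the minimum norm solution $\widehat\beta=\widehat M^+y$. Its error is

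$$\mathrm{MSE}(\widehat\beta)=\tfrac1n\|M^*\widehat\beta-M^*\beta^*\|^2.$$

### 2.3 Properties of the random sample

We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ have at most $n$ rows and columns, and independent centered entries bounded by $x$ in absolute value. If the variances in every row and column sum to at most $w$, then with probability at least $1-n^{-3}$,

$$\|X\|\le C\big(\sqrt w+x\sqrt{\log n}\big). \tag{5}$$

Define $\operatorname{dev}(X)=\|X\|_F^2-p^{-1}\|\mathcal P_\Omega X\|_F^2$.

**Lemma 1.** *The following hold with high probability.*

1. *$|\Omega|\le1.2pn^2$ and $|E|_\infty\le3\sqrt{\log n}$. For $t\in\{2,s\}$, we have $|\mathcal P_\Omega E|_t^t\le Cpn^2$, and the sum of $|E_{ij}|^t$ over any row or column is at most $Cn$.*
2. *For all $X\in T$, $|\operatorname{dev}(X)|\le10^{-3}\|X\|_F^2$.*
3. *For all $P,Q$, $|\operatorname{dev}(PQ^\top)|\le C\sqrt{n/p}\,\big(\sum_i\|P_i\|^4\big)^{1/2}\big(\sum_j\|Q_j\|^4\big)^{1/2}$.*
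4. *For all $X$, $\operatorname{dev}(X)\le10^{-3}\|X\|_F^2+C\|X\|_{\max}^2\,(n/p)\log^2n$.*

These facts are essentially known, and Appendix A gives the proofs and sources. We work on this event from now on.

## 3 The lower bound

Define the amplification factor

$$A=p^{-1/s}(\mu^2r)^{1/s-1/2}.$$

For least squares, $A=p^{-1/2}$ regardless of $\mu$ and $r$. In general $A\le p^{-1/s}\le p^{-1/2}$.

**Theorem 1.** *(Lower bound for $\mathrm{Fit}_s$) Assume (3), $A\ge C$ and $\sigma_{\min}\ge nA$.*

*(a) For every $\lambda\ge0$, there is an interval adversary such that, with high probability, every solution of $\mathrm{Fit}_s(\lambda)$ has $h\ge cnA$.*

*(b) If also $p\le c/\log^3n$, there is one interval adversary such that, with high probability, for all $\lambda\ge0$ every solution of $\mathrm{Fit}_s(\lambda)$ has $h\ge cnA/\log n$.*

The core of the proof is a deterministic example. Let $u=k^{-1/2}(0,\mathbf 1_k)$ and $v=k^{-1/2}(\mathbf 1_k,0)$ in $\mathbb R^{2k}$. Then $uv^\top$ equals $1/k$ on the lower left quadrant and zero elsewhere.

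**Lemma 2.** *There are absolute constants $a\in(0,1)$ and $d_0$ with the following property. For all powers of two $d_0\le d<k$, there are a set $S\subseteq[2k]^2$, matrices $G,Q\in\mathbb R^{2k\times2k}$ with $Q$ supported on $S$, and $\theta\in(0,\sqrt d]$ such that:*

1. *$|G_{ij}|\le1$ on $S$, $|G|_\infty\le\sqrt{k/d}$, and $\|G\|_*\le k^{3/2}$.*
2. *$\|Q-\theta uv^\top\|\le1$, all rows and columns of $Q$ have norm at most $1$, and $|Q|_\infty\le4\sqrt{(\log k)/d}$.*
3. *$\langle Q,G\rangle\ge\|G\|_*+ak^{3/2}$.*

**Remark.** Suppose $F$ agrees with $G$ on $S$ and $\|F\|_*\le\|G\|_*$. Then

$$\theta\,u^\top Fv\ge\langle Q,F\rangle-\|F\|_*\ge ak^{3/2}.$$

So the entries in the lower left quadrant of $F$ average at least $a\sqrt{k/d}$, although all the data lie in $[-1,1]$.

### 3.1 Proof of Lemma 2

Set $\varepsilon=1/128$ and $d_0=\varepsilon^{-4}$.

Marcus et al. (2015) proved that every $d$-regular bipartite graph with $d\ge3$ has a 2-lift whose new eigenvalues are at most $2\sqrt{d-1}$ in absolute value. Repeatedly lifting the complete bipartite graph gives a $k\times k$ zero-one matrix $B$ with all row and column sums $d$ and $\|B-\frac dkJ\|\le2\sqrt d$. Put

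$$X=\frac{\frac dkJ-B}{2\sqrt d}.$$

Then $\|X\|\le1$ and $\|X\|_F^2=(k-d)/4\ge k/8$.

We next rotate $X$ to make its entries small. Let $O$ be an orthogonal Hadamard matrix, with entries $\pm k^{-1/2}$. Obtain $O'$ by multiplying its columns by independent random signs, and let $Y=O'X^\top O$. Each $Y_{ij}$ is a Rademacher sum of variance at most $1/k$, so $\mathbb E\sum Y_{ij}^4\le3$. By the Markov and Hoeffding inequalities, we can fix the signs so that

$$\sum_{i,j}Y_{ij}^4\le9,\qquad |Y|_\infty\le4\sqrt{(\log k)/k}.$$

Let $\bar Y$ be $Y$ with all entries of magnitude above $\varepsilon^{-2}k^{-1/2}$ replaced by zero. Then $\|Y-\bar Y\|_F^2\le9\varepsilon^4k$, and hence $\|Y-\bar Y\|_*\le3\varepsilon^2k$. Define

$$G_0=\begin{pmatrix}O'&\bar Y\\ \frac{J-B}{2\sqrt d}&O\end{pmatrix},\qquad Q_0=\begin{pmatrix}O'&\varepsilon Y\\ \frac{\varepsilon B}{2\sqrt d}&O\end{pmatrix}.$$

Let $S$ contain all positions except the zeros of $B$ in the lower left quadrant.

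Both matrices are controlled by the identity

$$\begin{pmatrix}O'&xY\\ yX&O\end{pmatrix}=\begin{pmatrix}O'&0\\0&I\end{pmatrix}\begin{pmatrix}I&xX^\top\\ yX&I\end{pmatrix}\begin{pmatrix}I&0\\0&O\end{pmatrix}. \tag{6}$$

For $x=y=1$, the middle factor is positive semidefinite, so (6) has nuclear norm $2k$. Since $\frac{J-B}{2\sqrt d}=X+\frac{1-d/k}{2\sqrt d}J$, we get

$$\|G_0\|_*\le2k+3\varepsilon^2k+\frac{k}{2\sqrt d}\le2k+4\varepsilon^2k.$$

For $x=\varepsilon$ and $y=-\varepsilon$, the middle factor is the identity plus a skew-symmetric matrix of norm at most $\varepsilon$. Its norm is therefore at most $\sqrt{1+\varepsilon^2}$. In this case (6) equals $Q_0-\frac{\varepsilon\sqrt d}2uv^\top$. The rows and columns of $Q_0$ also have norm at most $\sqrt{1+\varepsilon^2}$. Thus part 2 holds with

$$Q=\frac{Q_0}{1+\varepsilon^2},\qquad\theta=\frac{\varepsilon\sqrt d}{2(1+\varepsilon^2)}.$$

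Finally, $\langle Q_0,G_0\rangle=2k+\varepsilon\|\bar Y\|_F^2$, which lies between $2k+\varepsilon k/8-9\varepsilon^5k$ and $3k$. It follows that

$$\langle Q,G_0\rangle-\|G_0\|_*\ge(\varepsilon/8-8\varepsilon^2)k=\varepsilon k/16.$$

Parts 1 and 3 hold with $G=\varepsilon^2\sqrt k\,G_0$ and $a=\varepsilon^3/16$. □

### 3.2 Proof of Theorem 1

We plant enlarged copies of the example in the noise. Each copy, called a gadget, defeats one range of $\lambda$. Very large penalties fail because they shrink $M^*$.

**Parameter choices.** We first choose a small constant $q\le1/16$, a negative power of $4$. We then choose $c_1$ small in terms of $q$, and finally the constants in the hypotheses. In this proof, $C$ does not depend on $q$ or $c_1$. Set

$$b_0=q^{-5/2},\qquad\zeta=q^{1+3s/4}.$$

Let $K$ be the largest power of two not exceeding $c_1A$. Let $m$ be the largest power of two not exceeding $n/4$ for part (a), or $n/(4\log_2n)$ for part (b). The hypotheses give

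$$K\ge2,\qquad pK^2\le pK^s\le c_1,\qquad p(n/m)^3\le c_1,\qquad m/K^2\ge mp\ge b_0d_0r\log^2n. \tag{7}$$

There is one gadget for each power of two $b$ with $b_0\le b\le m/(K^2d_0r)$. Its parameters are

$$k=\frac mb,\qquad d=\frac{k}{K^2}\ge d_0r,\qquad \Lambda=m\sqrt k=mK\sqrt d,\qquad\lambda_b=\frac{\zeta m^2}{\Lambda}=\zeta\sqrt{mb}.$$

Gadget $b_0$ is *responsible* for $\lambda\in[0,\lambda_{b_0}]$. Each later gadget $b$ is responsible for $\lambda\in(\lambda_b/\sqrt2,\lambda_b]$. These intervals cover $[0,\lambda_{\max}]$, where

$$\lambda_{\max}=\max_b\lambda_b\ge\frac{\zeta m}{c_1A\sqrt{2d_0r}}. \tag{8}$$

**The adversary.** For part (b), install all the gadgets, of which there are at most $\log_2n$. For part (a), install only the gadget responsible for $\lambda$, if there is one.

Each installed gadget occupies a $2m\times2m$ block. Different blocks have disjoint rows and disjoint columns. All blocks avoid the set $\mathcal I$ of the $\lceil n/2\rceil$ rows with largest $\|U_i\|$.

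For gadget $b$, take $S,G,Q,\theta$ from Lemma 2. Place

$$\widehat G=G\otimes J_b,\qquad\widehat Q=Q\otimes J_b/b$$

in its block, and extend them by zero. Let $\widehat S$ be the corresponding enlargement of $S$. From now on, $u$ and $v$ denote the enlarged unit vectors, each constant on $m$ coordinates. Lemma 2 gives $|\widehat G|_\infty\le K$, $\|\widehat Q\|_F\le\sqrt{2k}$, and

$$\|\widehat G\|_*\le\Lambda,\qquad\|\widehat Q-\theta uv^\top\|\le1,\qquad\langle\widehat Q,\widehat G\rangle\ge\|\widehat G\|_*+a\Lambda. \tag{9}$$

For $(i,j)\in\widehat S$, let $I_{ij}$ be the interval centered at $\widehat G_{ij}$ with standard Gaussian measure $q$. Its half-length is at most $10q$, because $|\widehat G_{ij}|\le1$ and the density exceeds $1/20$ on $[-2,2]$. Intervals not assigned by any gadget are empty.

Let $\Gamma=\{(i,j)\in\widehat S:E_{ij}\in I_{ij}\}$ and $Q'=q^{-1}\mathcal P_\Gamma\widehat Q$. The set $\Gamma$ contains each position of $\widehat S$ independently with probability $q$. With high probability, every installed gadget satisfies

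$$|\Gamma|\le8qm^2,\qquad|\Omega\cap\text{block}|\le8pm^2,\qquad\|Q'-\widehat Q\|\le Cq^{1/4}. \tag{10}$$

The first two are Chernoff bounds. For the third, (5) and part 2 of Lemma 2 give

$$\|Q'-\widehat Q\|\le C\left(\frac1{\sqrt{qb}}+\frac{\log n}{qb\sqrt d}\right)\le\frac{C}{q\sqrt b}\le Cq^{1/4},$$

where we used $bd=m/K^2\ge\log^2n$ and $b\ge b_0$.

The rest of the proof is deterministic, so it applies to all $\lambda$ and all solutions at once. For a matrix $F$ supported on the block of gadget $b$, define

$$\phi(F)=\|F\|_*+\frac1{s\lambda}|\mathcal P_\Gamma(F-E)|_s^s.$$

The first claim is a robust version of the remark after Lemma 2.

**Claim 1.** If $\lambda\le\lambda_b$ and $\phi(F)\le\|\widehat G\|_*+a\Lambda/2$, then $u^\top Fv\ge amK/4$.

*Proof of Claim 1.* Since $\phi(F)\le2\Lambda$, we have $\|F\|_*\le2\Lambda$ and $|\mathcal P_\Gamma(F-E)|_s^s\le2s\zeta m^2$. On $\Gamma$, the entries of $E$ and $\widehat G$ differ by at most $10q$. Hölder's inequality gives

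$$\|\mathcal P_\Gamma(F-\widehat G)\|_F\le(8qm^2)^{1/2-1/s}(2s\zeta m^2)^{1/s}+10q\sqrt{8q}\,m\le Cq^{5/4}m.$$

The matrix $Q'$ is supported on $\Gamma$, and $\|Q'\|_F\le\sqrt{2k}/q$. Therefore

$$|\langle\widehat Q,F-\widehat G\rangle|\le\|Q'\|_F\|\mathcal P_\Gamma(F-\widehat G)\|_F+\|Q'-\widehat Q\|\,\|F-\widehat G\|_*\le Cq^{1/4}\Lambda.$$

This is at most $a\Lambda/4$ for small $q$. By (9),

$$\|F\|_*+\theta\,u^\top Fv\ge\langle\widehat Q,F\rangle\ge\|\widehat G\|_*+\tfrac34a\Lambda\ge\|F\|_*+\tfrac14a\Lambda.$$

The claim follows from $0<\theta\le\sqrt d$ and $\Lambda=mK\sqrt d$. □

Now let $Z$ solve $\mathrm{Fit}_s(\lambda)$, and let $H^{(b)}$ be the restriction of $H$ to the block of gadget $b$. The blocks have disjoint rows and columns, so $\|H\|_*\ge\sum_b\|H^{(b)}\|_*$. By (4),

$$\|Z\|_*\ge\|M^*\|_*+\sum_b\|H^{(b)}\|_*-3\sqrt r\,h. \tag{11}$$

Here and below, sums run over the installed gadgets.

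**Claim 2.** If gadget $b$ is responsible for $\lambda$, then $\phi(H^{(b)})\le\|\widehat G\|_*+a\Lambda/4+3\sqrt r\,h$.

*Proof of Claim 2.* Let $\Omega'$ be the part of $\Omega$ outside the other installed blocks. Put

$$R=\mathcal P_{\Omega'\cup\Gamma}(E-\widehat G)=\mathcal P_{\Gamma\setminus\Omega}(E-\widehat G)-\mathcal P_\Omega\widehat G+\mathcal P_{\Omega'}E. \tag{12}$$

Compare $Z$ with the two matrices

$$Z'=M^*+\widehat G+\sum_{b'\ne b}H^{(b')}\qquad\text{and}\qquad Z'+R.$$

Both agree with $Z$ on the other blocks, so the losses there cancel. On the remaining observed entries, $Z'$ has residual $R$ and $Z'+R$ has residual zero. Optimality of $Z$, the triangle inequality and (11) give

$$\phi(H^{(b)})\le\|\widehat G\|_*+3\sqrt r\,h+\min\left\{\frac{|R|_s^s}{s\lambda},\ \|R\|_*\right\}.$$

If $b>b_0$, then $1/\lambda\le\sqrt2\Lambda/(\zeta m^2)$. Bounding the three terms of (12) by (10) and Lemma 1, and then using (7),

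$$\frac{|R|_s^s}{s\lambda}\le\frac{C\Lambda}{\zeta m^2}\left(q^{s+1}m^2+pK^sm^2+pn^2\right)\le C\Lambda\left(q^{s/4}+\frac{c_1}\zeta\right).$$

If $b=b_0$, then $m^{3/2}=q^{-5/4}\Lambda$. The three terms of (12) have ranks at most $2m$, $2m$ and $n$. Hence

$$\|R\|_*\le C\left(q^{3/2}m^{3/2}+K\sqrt p\,m^{3/2}+\sqrt p\,n^{3/2}\right)\le C\Lambda\left(q^{1/4}+q^{-5/4}\sqrt{c_1}\right).$$

In either case, our choices of $q$ and $c_1$ make the bound at most $a\Lambda/4$. □

It remains to handle large penalties.

**Claim 3.** If $\lambda>\lambda_{\max}$, then $h\ge mA/24$.

*Proof of Claim 3.* Let $U'$ be $U$ with the rows outside $\mathcal I$ set to zero, so that $\|U'\|_F^2\ge r/2$. Put $D=U'V^\top$ and $t=mA/\sqrt r\le\sigma_{\min}$.

Let $\sigma_j$ be the $j$th singular value of $M^*$, and let $w_j$ be the squared norm of column $j$ of $U'$. Column $j$ of $U\Sigma-tU'$ has norm

$$\sqrt{\sigma_j^2-(2t\sigma_j-t^2)w_j}\le\sigma_j-tw_j/2.$$

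Summing over $j$ gives $\|M^*-tD\|_*\le\|M^*\|_*-tr/4$.

Since $D\in T$ and $|D|_\infty\le\mu r/n$, Lemma 1 and the definition of $A$ give

$$|\mathcal P_\Omega(tD)|_s^s\le t^s(\mu r/n)^{s-2}\cdot2pr=2m^sn^{2-s}\le2m^2.$$

Also $|\mathcal P_\Omega E|_s^s\le Cpn^2\le Cm^2$.

Compare $Z$ with $M^*-tD+\sum_bH^{(b)}$. The two agree on all blocks, and only entries of $\Omega$ are observed elsewhere. By optimality and (11),

$$tr/4\le3\sqrt r\,h+Cm^2/\lambda.$$

By (8), the last term is at most $Cc_1tr/\zeta\le tr/8$. Thus $h\ge t\sqrt r/24=mA/24$. □

To finish, suppose gadget $b$ is responsible for $\lambda$. If $3\sqrt r\,h>a\Lambda/4$, then $h>amK/12$, because $d\ge r$. Otherwise Claims 1 and 2 give $h\ge u^\top Hv\ge amK/4$. Together with Claim 3 and $K\ge c_1A/2$, this shows $h\ge cmA$ in every case. Substituting the two values of $m$ proves the theorem. □

## 4 Matching upper bounds and the entrywise program

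Write $\omega_\lambda=\min\{\sqrt n,\,n/\lambda\}$, with $\omega_0=\sqrt n$.

**Theorem 2.** *(Upper bound for $\mathrm{Fit}_s$) Assume (3). With high probability, for all $\widetilde\Omega\supseteq\Omega$ and $\lambda\ge0$, every solution of $\mathrm{Fit}_s(\lambda)$ satisfies*

$$h\le C\left[np^{-1/s}+n\left(\frac{\sqrt r\,\lambda}{np}\right)^{1/(s-1)}+\omega_\lambda\sqrt{\frac np}\,\big(\log n+\sqrt{\mu r}\big)\right].$$

*In particular, $\lambda=np^{1/s}/\sqrt r$ gives $h\le Cnp^{-1/s}$.*

This matches Theorem 1(a) for all $\mu$ and $r$ when $s=2$, and for bounded $\mu$ and $r$ when $s>2$.

**Theorem 3.** *(Error of SDP) Assume (3) and let $\delta=4\sqrt{\log n}$. With high probability, for all $\widetilde\Omega\supseteq\Omega$, every solution of $\mathrm{SDP}(\delta)$ has $h\le3n\delta$. If $M^*=\sigma_1J/n$ with $\sigma_1\ge n\delta/4$, every solution also has $h\ge n\delta/4$.*

Neither upper bound needs an assumption on the singular values of $M^*$. Both follow from one lemma. It shows that the error on $\Omega$ controls the total error, as long as no row or column of the error correlates strongly with a subgradient.

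**Lemma 3.** *Assume (3) and the event of Lemma 1. Let $Z$ be any matrix, let $W$ be a subgradient of the nuclear norm at $Z$, and let $\omega\ge0$. If every row sum and column sum of $W\circ H$ is at most $\omega$, then*

$$h\le\tfrac43p^{-1/2}\|\mathcal P_\Omega H\|_F+C\omega\sqrt{n/p}\,\big(\log n+\sqrt{\mu r}\big).$$

### 4.1 Proof of Lemma 3

For a matrix $X$, write $\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Let $Z=U_Z\Sigma_ZV_Z^\top$ be a compact SVD, and set

$$L=\begin{pmatrix}U\\V\end{pmatrix},\qquad F^*=L\Sigma^{1/2},\qquad F=\begin{pmatrix}U_Z\\V_Z\end{pmatrix}\Sigma_Z^{1/2}.$$

Pad $F$ and $F^*$ with zeros to $n$ columns. Multiply $F$ on the right by an orthogonal matrix so that $F^\top F^*$ is symmetric positive semidefinite. The subgradient property gives $\|\widetilde W\|\le1$ and $\widetilde WF=F$.

Put $\Delta=F-F^*$, and define $\Xi\in\mathbb R^{2n\times r}$ by $\Delta F^{*\top}=\Xi L^\top$. Let $\mathbf H=FF^\top-F^*F^{*\top}$. Its upper right block is

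$$H=\Xi_{\rm t}V^\top+U\Xi_{\rm b}^\top+\Delta_{\rm t}\Delta_{\rm b}^\top, \tag{13}$$

where the subscripts denote the top and bottom $n$ rows.

**Claim 4.** We have $\|\Delta\Delta^\top\|_F\le4h$ and $\|\Xi\|_F\le2\sqrt2\,h$.

*Proof of Claim 4.* The matrix $FF^\top$ is twice the projection of $\widetilde Z$ onto the positive semidefinite cone, and likewise for $F^*$ and $M^*$. This projection is nonexpansive, so $\|\mathbf H\|_F\le2\sqrt2\,h$.

Let $P=F+F^*$. Then $\mathbf H=\frac12(P\Delta^\top+\Delta P^\top)$, the matrix $P^\top\Delta$ is symmetric, and $P^\top P\succeq\Delta^\top\Delta$. Hence

$$2\|\mathbf H\|_F^2=\|\Delta P^\top\|_F^2+\|P^\top\Delta\|_F^2\ge\|\Delta P^\top\|_F^2\ge\|\Delta\Delta^\top\|_F^2.$$

This proves the first bound. Since $F^*=(P-\Delta)/2$, it also gives $\sqrt2\|\Xi\|_F=\|\Delta F^{*\top}\|_F\le4h$. □

The next claim is where the hypothesis on $W$ enters. Let $\ell=\sqrt{\mu r/n}$ and

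$$\rho_i=\ell\big(\|\Xi_i\|+\|(\widetilde W\Xi)_i\|\big),\qquad i\in[2n].$$

Claim 4 gives $\|\rho\|_2\le6\ell h$.

**Claim 5.** For every $i$, we have $\|\Delta_i\|^2\le\omega+\rho_i$.

*Proof of Claim 5.* Since $\mathbf H=F\Delta^\top+\Delta F^{*\top}$ and $\widetilde WF=F$,

$$\widetilde W\mathbf H=\Delta\Delta^\top+L\Xi^\top+\widetilde W\Xi L^\top.$$

The diagonal entries on the left are the row and column sums of $W\circ H$. Compare diagonals and use $\|L_i\|\le\ell$. □

Let $c_2$ be a small constant. We may assume $h>0$ and

$$\omega\le\frac{c_2h\sqrt{p/n}}{\log n+\sqrt{\mu r}},$$

since otherwise the lemma is immediate. Put $\tau=c_2h\sqrt{p/n}/\log n$, so that $\omega\le\tau$. Put $\xi=\mu r\log n/\sqrt{np}$, which is at most $C_0^{-1/2}$.

Call $i$ *heavy* if $\rho_i>\tau$, and *light* otherwise. A prime on $\Delta$ or $\Xi$ means that only the light rows are kept, and $\Delta''=\Delta-\Delta'$. We first discard the matrix

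$$N=\Delta_{\rm t}\Delta_{\rm b}^\top-\Delta'_{\rm t}\Delta_{\rm b}'^\top=\Delta''_{\rm t}\Delta_{\rm b}^\top+\Delta'_{\rm t}\Delta_{\rm b}''^\top.$$

The last two terms have disjoint supports. Heavy rows satisfy $\|\Delta_i\|^2\le2\rho_i\le2\rho_i^2/\tau$, so

$$\|N\|_F^2\le\|\Delta\|^2\|\Delta''\|_F^2\le4h\cdot\frac{72\ell^2h^2}\tau=\frac{288\,\xi}{c_2}h^2.$$

Applying part 3 of Lemma 1 to each term gives

$$|\operatorname{dev}(N)|\le C\sqrt{n/p}\cdot\ell h\,(\sqrt n\,\omega+\ell h)\le C(c_2+\xi)h^2.$$

Taking $c_2$ small and then $C_0$ large, we obtain

$$\|N\|_F\le h/100,\qquad p^{-1/2}\|\mathcal P_\Omega N\|_F\le h/50. \tag{14}$$

To analyze $H-N$, define

$$X=\Xi_{\rm t}V^\top+U\Xi_{\rm b}^\top,\qquad X'=\Xi'_{\rm t}V^\top+U\Xi_{\rm b}'^\top,\qquad Y=X'+\Delta'_{\rm t}\Delta_{\rm b}'^\top.$$

At an entry whose row and column are both light, (13) gives $H-N=Y$ and $X=X'$. At every other entry, $H-N=X$ and $Y=X'$. Consequently,

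$$\operatorname{dev}(H-N)=\operatorname{dev}(Y)+\operatorname{dev}(X)-\operatorname{dev}(X').$$

By Claim 4, $X$ and $X'$ are elements of $T$ with Frobenius norm at most $4h$, and $\|Y\|_F\le8h$. Light rows satisfy $\ell\|\Xi_i\|\le\tau$ and $\|\Delta_i\|^2\le2\tau$, so $\|Y\|_{\max}\le4\tau$. Parts 2 and 4 of Lemma 1 now give

$$\operatorname{dev}(H-N)\le0.096h^2+Cc_2^2h^2\le0.1h^2.$$

Combining this with (14),

$$p^{-1/2}\|\mathcal P_\Omega H\|_F\ge\left(\sqrt{0.99^2-0.1}-0.02\right)h\ge\tfrac34h.\qquad\square$$

### 4.2 Proof of Theorem 2

Let $R=\mathcal P_{\widetilde\Omega}(E-H)$ be the residual. Optimality gives a subgradient $W$ supported on $\widetilde\Omega$ with

$$\lambda W_{ij}=|R_{ij}|^{s-1}\operatorname{sign}(R_{ij}).$$

This includes the case $\lambda=0$, where $R=0$.

We have $W_{ij}H_{ij}=W_{ij}(E_{ij}-R_{ij})\le W_{ij}E_{ij}$. The rows and columns of $W$ have norm at most $1$, so those of $W\circ H$ sum to at most $C\sqrt n$. For $\lambda>0$ we also have

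$$\lambda W_{ij}H_{ij}\le|R_{ij}|^{s-1}(|E_{ij}|-|R_{ij}|)\le|E_{ij}|^s,$$

so these sums are at most $Cn/\lambda$. Thus Lemma 3 applies with $\omega=C\omega_\lambda$.

Comparing $Z$ with $M^*$ and using (4) gives $|R|_s^s\le Cn^2+s\lambda\sqrt r\,h$. By Hölder's inequality,

$$p^{-1/2}\|\mathcal P_\Omega H\|_F\le Cn+p^{-1/2}|\Omega|^{1/2-1/s}|R|_s\le Cnp^{-1/s}+Cn\left(\frac{\lambda\sqrt r\,h}{pn^2}\right)^{1/s}.$$

Substituting into Lemma 3 and solving for $h$ proves the general bound. For $\lambda=np^{1/s}/\sqrt r$, its middle term equals $np^{-1/s}$. Its last term is at most $np^{-1/s}(\log n+\sqrt{\mu r})\sqrt{r/(np)}$, which is $O(np^{-1/s})$ by (3). □

### 4.3 Proof of Theorem 3

Optimality gives a subgradient $W$ with $\langle W,Z'-Z\rangle\ge0$ for every feasible $Z'$. The matrix $M^*$ is feasible, and each constraint involves one entry. So replacing one entry of $Z$ by the corresponding entry of $M^*$ preserves feasibility. This shows that $W_{ij}H_{ij}\le0$ for all $i,j$, and Lemma 3 applies with $\omega=0$. Since $|H_{ij}|\le2\delta$ on $\Omega$,

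$$h\le\tfrac43\cdot2\delta\sqrt{1.2}\,n\le3n\delta.$$

If $M^*=\sigma_1J/n$, then $M^*-(\delta/4)J$ is feasible, because $|E|_\infty\le3\delta/4$. Its nuclear norm is $\sigma_1-n\delta/4$. By (4),

$$\langle J/n,H\rangle\le-n\delta/4, \tag{15}$$

and hence $h\ge n\delta/4$. □

## 5 Principal Component Regression

The PCR algorithm truncates $Z$ to rank $r$, and one might hope that this removes the error created by the adversary. We show that in general it does not.

**Theorem 4.** *Assume (3). Each of the following bounds holds with high probability.*

*(a) Let $Z$ solve $\mathrm{SDP}(\delta)$ with $\delta=4\sqrt{\log n}$, and suppose $\sigma_{\min}\ge12n\delta$. For every adversary,*

$$\mathrm{MSE}(\widehat\beta)\le C\left(\frac{\gamma^2(r+\log n)}n+\|\beta^*\|^2\,n\log n\right).$$

*There is an instance with $r=\mu=1$, $\gamma=0$ and $\|\beta^*\|=1$ on which $\mathrm{MSE}(\widehat\beta)\ge cn\log n$.*

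*(b) Fix $\lambda\ge0$ and $p\le c$, and let $Z$ solve $\mathrm{Fit}_2(\lambda)$. There are an instance with $r=1$, $\mu\le8$, $\gamma=0$ and $\|\beta^*\|=1$, and an interval adversary, for which $\mathrm{MSE}(\widehat\beta)\ge cn/p$.*

*Both lower bounds hold for all sufficiently large values of the nonzero singular value.*

Part (a) removes a factor $\kappa^6r^6\mu^4/p^2$ from the covariate term in Theorem 2 of Bhaskara et al.

### 5.1 Proof of Theorem 4

**The upper bound.** Put $\widehat H=\widehat M-M^*$. Theorem 3 gives $\|\widehat H\|\le2\|H\|\le6n\delta$. The $r$th singular value of $\widehat M$ is therefore at least $6n\delta$, and so $\|M^*\widehat M^+\|\le2$. We have

$$M^*(\widehat\beta-\beta^*)=\widehat H(I-\widehat M^+\widehat M)\beta^*+M^*\widehat M^+(\eta-\widehat H\beta^*).$$

This vector has norm at most $3\|\widehat H\|\|\beta^*\|+2\|\Pi\eta\|$, where $\Pi$ projects onto the column space of $\widehat M$. By independence, $\|\Pi\eta\|^2\le C\gamma^2(r+\log n)$ with high probability. The upper bound follows.

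**A reduction for rank one.** Let $M^*=\sigma_1uv^\top$, $\beta^*=v$ and $\gamma=0$, and suppose $h<\sigma_1$. Write $\widehat M=\hat\sigma\hat u\hat v^\top$. Since $\hat\sigma=\sigma_1\langle u,\hat u\rangle\langle v,\hat v\rangle+\hat u^\top H\hat v$, a direct calculation gives

$$\|M^*(\widehat\beta-\beta^*)\|=\frac{\sigma_1}{\hat\sigma}\,|\hat u^\top H\hat v|.$$

We have $|\hat\sigma-\sigma_1|\le h$ and $\|\widehat M-M^*\|\le2h$. So $\hat u\hat v^\top-uv^\top$ has norm at most $3h/\sigma_1$, and its rank is at most two. Therefore

$$\|M^*(\widehat\beta-\beta^*)\|\ge\tfrac12|u^\top Hv|-3h^2/\sigma_1. \tag{16}$$

The upper bounds on $h$ in Theorems 2 and 3 do not depend on $\sigma_1$, so the last term is negligible for large $\sigma_1$. The lower bound in (a) now follows from (15).

**Least squares.** By (16), it suffices to force $|u^\top Hv|\ge cn/\sqrt p$. Let $c_3$ be a small constant.

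First suppose $\lambda\le c_3n\sqrt p$. Use the parameters of Theorem 1(a) with $s=2$ and $r=1$. By (8), some gadget is responsible for $\lambda$. Install it, and take its vectors $u,v$ as the singular vectors of $M^*$. Then $\mu=n/m\le8$. Claims 1 and 2 still apply, since their proofs do not use the position of the block.

The gadget satisfies $\Lambda\ge cn\omega_\lambda$ with $c$ independent of $c_3$. Also $\omega_\lambda\ge1/(c_3\sqrt p)$, since $np$ is large. Theorem 2 gives

$$h\le C\left(c_3+\frac{\log n}{\sqrt{np}}\right)n\omega_\lambda\le\frac{a\Lambda}{12}.$$

The two claims then yield $u^\top Hv\ge amK/4\ge cn/\sqrt p$.

Now suppose $\lambda>c_3n\sqrt p$. Take $u=v=\mathbf 1/\sqrt n$ and add no entries. Compare $Z$ with $(\sigma_1-t)uv^\top$, where $t=\lambda/(4p)\le\sigma_1$. By (4) and Lemma 1,

$$-u^\top Hv\ge t-\frac{Cpn^2+2pt^2}{\lambda}=\frac\lambda{8p}-\frac{Cpn^2}\lambda.$$

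This is at least $c_3n/(16\sqrt p)$ when $p$ is below a small constant. □

## 6 Conclusion

Under the sampling and signal conditions above, additional observations can drive the error of penalized least squares to order $\sigma n/\sqrt p$, whatever the penalty. The entrywise program of Bhaskara et al. has worst-case error of order $\sigma n\sqrt{\log n}$. Their change of program thus gives a polynomial advantage when $p$ is polynomially small, and no sharper analysis of either program can recover the random-model rate. We leave open whether the logarithmic loss in Theorem 1(b) is needed, and the exact dependence on $\mu$ and $r$ when $s>2$.

## A Proof of Lemma 1

Part 1 follows from the Chernoff bound, the Gaussian tail bound, and Gaussian concentration for the 1-Lipschitz functions $|\cdot|_t$, $t\ge2$.

Part 2 follows from Theorem 4.1 of Candès and Recht (2009). It gives

$$\|\mathcal P_T-p^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T\|\le C\sqrt{\mu r\log n/(np)}$$

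with probability $1-O(n^{-3})$, provided the right side is below $1$.

For part 3, write $\operatorname{dev}(X)=\langle J-p^{-1}\mathcal P_\Omega J,\ X\circ X\rangle$. By (5), the first matrix has norm at most $C\sqrt{n/p}$. If $X=PQ^\top$, then $X_{ij}^2=\langle P_i\otimes P_i,Q_j\otimes Q_j\rangle$. Hence $\|X\circ X\|_*\le(\sum_i\|P_i\|^4)^{1/2}(\sum_j\|Q_j\|^4)^{1/2}$.

Part 4 is a version of the optimistic max norm bound of Srebro et al. (2010) and Foygel and Srebro (2011). We prove it for our sampling model using the random hyperplanes of Goemans and Williamson (1995). Set $\varepsilon=10^{-4}$.

For an integer $\nu\ge1$, assign a string of $\nu$ bits to each row and each column. Let $f_{ij}$ be the fraction of positions in which the strings of row $i$ and column $j$ differ. Let $\mathcal S_\nu$ be the family of all sets $\{(i,j):|\cos(\pi f_{ij})|>z\}$, over all assignments and thresholds $z$. It has at most $(\nu+2)2^{2n\nu}\le e^{3n\nu}$ members.

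For a fixed set $S$, Markov's inequality applied to $e^{-\varepsilon|S\cap\Omega|}$ shows that

$$(1-\varepsilon)p|S|\le|S\cap\Omega|+4n\nu/\varepsilon \tag{17}$$

fails with probability at most $e^{-4n\nu}$. So with probability at least $1-2e^{-n}$, it holds for all $\nu$ and all $S\in\mathcal S_\nu$.

By homogeneity, suppose $\|X\|_{\max}=1$. After adding two coordinates, we can write $X_{ij}=\langle x_i,y_j\rangle$ with unit vectors. Fix $t\in[1/n,1]$, and record on which side of each of $\nu=\lceil Ct^{-2}\log n\rceil$ random hyperplanes these vectors lie. One hyperplane separates $x_i$ from $y_j$ with probability $\arccos(X_{ij})/\pi$. By Hoeffding's inequality, some outcome has $|\cos(\pi f_{ij})-X_{ij}|\le\varepsilon t$ for all $i,j$.

The threshold $z=(1+\varepsilon)t$ then gives a set $S\in\mathcal S_\nu$ with

$$\{|X_{ij}|>(1+2\varepsilon)t\}\subseteq S\subseteq\{|X_{ij}|>t\}.$$

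By (17),

$$(1-\varepsilon)\,\#\{|X_{ij}|>(1+2\varepsilon)t\}\le p^{-1}\#\{(i,j)\in\Omega:|X_{ij}|>t\}+\frac{Cn\log n}{pt^2}.$$

Multiply by $2t$ and integrate over $[1/n,1]$. Since $|X|_\infty\le1$, this gives

$$\frac{1-\varepsilon}{(1+2\varepsilon)^2}\|X\|_F^2-1\le p^{-1}\|\mathcal P_\Omega X\|_F^2+\frac{Cn\log^2n}p.$$

The coefficient on the left exceeds $1-10^{-3}$, which proves part 4. □
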